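# Error Bounds of Adversarial Imitation with a Short-Sighted Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial imitation uses a discount factor twice: in the state-action distribution shown to the discriminator, and in the return maximized by the policy. Its theory takes the two to be equal, while implementations commonly plan over a shorter horizon. We ask whether the method then still imitates. Let $H$ be the discriminator's horizon and $h$ the planner's. For $f$-divergences and every $h\le H$, the expert is the only equilibrium. Natural policy gradient converges to it with a rate bound independent of $h$, even if the planner ignores the future altogether. The price is sensitivity: a training error $\epsilon$ causes a value gap of order $H\sqrt{H\epsilon/h}$ for the Jensen–Shannon divergence and $H^2\epsilon/h$ for total variation, and both orders are tight. Neural network distances behave differently. A class with largest compatible coefficient $\kappa$ is safe when $|1-h/H|<1/\kappa$, and this window is sharp. Essentially every such distance other than total variation can drive a short-sighted learner away from the expert. The positive results extend to imitating environments.

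## 1 Introduction

Xu, Li and Yu [1] showed that generative adversarial imitation learning (GAIL) [2] has a value gap linear in the effective horizon. They proved this for $f$-divergences and for neural network distances, and carried the idea over to learning environments. In their bounds the two kinds of discriminator depend on the horizon in the same way.

Their experiments suggest a question that the bounds do not address. The discount factor is lowered as far as $0.9$, while the demonstrations remain trajectories of length $1000$, and the pseudocode does not reweight the discriminator's samples. The two uses of the discount factor are indeed set separately in practice [3]. Once they differ, the discriminator and the policy no longer play a zero-sum game, and the policy update is not the gradient of the matching objective. **Must the planner look as far ahead as the discriminator?**

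For a fixed reward it must, since a short-sighted update can converge to the worst policy [4]. We show that for a discriminator's reward the answer depends on the discriminator. In the table, "safe" means that every equilibrium has the expert's state-action distribution.

| Discriminator | Safe for | Order of the value gap at training error $\epsilon$ |
|---|---|---|
| Jensen–Shannon (JS) | all $h\le H$ | $H\sqrt{H\epsilon/h}$, tight |
| Total variation (TV) | all $h<2H$ | $H^2\epsilon/h$ for $h\le H$, tight |
| Neural network distance | $\lvert 1-h/H\rvert<1/\kappa$, sharp | $H\epsilon/(1-\kappa\lvert 1-h/H\rvert)$ |

With an $f$-divergence, long-term planning is therefore needed neither for correctness nor for our convergence rate. Its role is to stop the discriminator's errors from compounding. With a Wasserstein or kernel discriminator, it is needed for correctness.

## 2 Background

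### 2.1 Markov Decision Process

Consider a finite MDP with transition model $M^*$, initial distribution $d_0$, reward $|r|\le R_{\max}$ and discount factor $\gamma\in(0,1)$. The available actions form a subset of $\mathcal A$ that may depend on the state. Put $H=1/(1-\gamma)$.

A stationary policy $\pi$ has state-action distribution $\rho_\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, state marginal $d_\pi$ and value $V_\pi=H\langle\rho_\pi,r\rangle$. For the expert $\pi_E$ we write $\rho_E$, $d_E$ and $V_E$. Then

$$|V_E-V_\pi|\le R_{\max}H\,\|\rho_E-\rho_\pi\|_1. \tag{1}$$

### 2.2 Adversarial Imitation with Two Horizons

The discriminator compares $\rho_\pi$ with $\rho_E$ and produces a real-valued training reward $u(s,a)$. The planner optimizes $u$ with its own discount factor $\beta\in[0,1)$. Put

$$h=\frac1{1-\beta},\qquad \tau=\frac hH .$$

Let $T((s,a),(s',a'))=M^*(s'|s,a)\pi(a'|s')$. The planner's action values and advantages are

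$$Q=(I-\beta T)^{-1}u,\qquad A(s,a)=Q(s,a)-\mathbb E_{a'\sim\pi(\cdot|s)}Q(s,a').$$

The *planning error* is $\epsilon_P=\langle\rho_E,A\rangle$. It is at most the largest advantage, so it is nonpositive when $\pi$ is optimal.

We call $(\pi,u)$ an *equilibrium* if $u$ comes from an optimal discriminator against $\pi$, and $\pi$ is optimal from every state for reward $u$ and discount $\beta$.

**$f$-divergences.** For convex $f$ with $f(1)=0$, let $D_f(\mu,\nu)=\sum_x\nu(x)f(\mu(x)/\nu(x))$. A term with $\nu(x)=0$ equals $\mu(x)f'(\infty)$, and $0\cdot\infty=0$. The divergence is jointly convex, and it does not increase when one Markov kernel is applied to both arguments [14].

Let $f^*(y)=\sup_{v\ge0}\{vy-f(v)\}$. Every $u\le f'(\infty)$ satisfies

$$\langle\mu,u\rangle-\langle\nu,f^*(u)\rangle\le D_f(\mu,\nu), \tag{2}$$

with equality at $u=f'(\mu/\nu)$ [15]. The *discriminator error* $\epsilon_D$ of such a $u$ is the slack in (2) for $(\mu,\nu)=(\rho_E,\rho_\pi)$, where both sides are assumed finite. Two cases matter most.

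- **JS.** Take $f(v)=v\log\frac{2v}{1+v}+\log\frac2{1+v}$, so that $D_f=2D_{\rm JS}$ and $f^*(y)=-\log(2-e^y)$. For a GAIL discriminator $D$ and $u=\log(2(1-D))$, the error $\epsilon_D$ is the excess logistic loss of $D$.
- **TV.** Take $f(v)=|v-1|$ and $|u|\le1$, so that $D_f=\|\rho_E-\rho_\pi\|_1$ and $f^*(u)=u$.

A *ratio reward* is a real-valued reward $u=\varphi(v)$. Here $\varphi:[0,\infty]\to[-\infty,\infty]$ is continuous and strictly increasing, and $v=\rho_E/\rho_\pi$, with an arbitrary value at $0/0$. The optimal GAIL discriminator is $D^*=1/(1+v)$. Hence the three standard rewards $-\log D^*$, $\log(1-D^*)$ and $\log\frac{1-D^*}{D^*}$ all have this form.

**Neural network distances.** Let $\mathcal D=-\mathcal D$ be a compact class of functions with values in $[-1,1]$, and let $d_{\mathcal D}(\mu,\nu)=\max_{u\in\mathcal D}\langle\mu-\nu,u\rangle$. For $u\in\mathcal D$, the discriminator error is $\epsilon_D=d_{\mathcal D}(\rho_E,\rho_\pi)-\langle\rho_E-\rho_\pi,u\rangle$.

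The *compatible coefficient* $\|w\|_{\mathcal D}$ of [1] is the infimum of $\sum_{i\ge1}|c_i|$ over representations $w=c_0+\sum_{i\ge1}c_iu_i$ with $u_i\in\mathcal D$. We set

$$\kappa=\sup_{\|w\|_\infty\le1}\|w\|_{\mathcal D}.$$

Total variation has $\kappa=1$.

## 3 Related Work

The error bounds of [1] and the global convergence theorems for GAIL [8, 9] use a single discount factor. Jarboui and Perchet [3] distinguish its two roles and vary them experimentally.

General bounds for planning with a reduced discount factor contain a bias $(H-h)R_{\max}$ that does not vanish with more data [5]. The same term appears in the analysis of short horizons for inverse reinforcement learning by Xu, Doshi-Velez and Hsu [6]. Ahn, Shim and Lee [7] study a related trade-off in offline imitation. Our bounds for adversarial imitation have no bias term.

Other methods simplify planning by changing the protocol. Sun et al. [10] train a separate policy and discriminator at each time step, and Swamy et al. [11] reset to expert states. We keep a single stationary policy and the usual discriminator.

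Our tools are known. Lemma 1 combines the performance difference lemma [12] with a resolvent identity for two discount factors, as in [13]. That discounting contracts a divergence, through convexity and data processing, is used for off-policy evaluation by van der Laan and Kallus [16]. The potential in Theorem 2 is the standard one for natural policy gradient [17]. To our knowledge, the consequences for adversarial imitation with unequal horizons are new, as are the matching counterexamples.

## 4 Bounds on Imitating Policies

### 4.1 Imitating Policies with $f$-divergences

We start from an exact description of what a short-sighted planner compares the expert with.

**Lemma 1.** *For every $\pi$ and $\beta$, there are a Markov kernel $K$ and a distribution $\nu$ on state-action pairs such that $\rho_\pi=(1-\tau)\rho_\pi K+\tau\nu$ and, for every reward $u$,*

$$\epsilon_P=\langle\rho_E-\sigma,u\rangle,\qquad \sigma=(1-\tau)\rho_EK+\tau\nu .$$

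When $\tau=1$, we have $\sigma=\rho_\pi$, and the planner compares the expert with the learner. When $\tau<1$, it compares the expert with a blurred copy of the expert. The blurring leaves $\rho_\pi$ fixed, so the copy is closer to $\rho_\pi$ in every $f$-divergence. A good discriminator must therefore prefer the expert to the copy.

**Theorem 1.** *If $h\le H$, then for every $f$, every policy $\pi$ and every $u\le f'(\infty)$,*

$$D_f(\rho_E,\rho_\pi)\le\frac Hh\,(\epsilon_D+\epsilon_P).$$

*In particular, if $\epsilon_D+\epsilon_P\le\epsilon$, then*

$$|V_E-V_\pi|\le 2R_{\max}H\sqrt{\frac{H\epsilon}{h}}\quad\text{(JS)},\qquad |V_E-V_\pi|\le R_{\max}\frac{H^2\epsilon}{h}\quad\text{(TV)}.$$

**Corollary 1.** *If $h\le H$, every equilibrium with a ratio reward satisfies $\rho_\pi=\rho_E$.*

The proofs are in Appendices A.1 and A.2. The latter also extends Theorem 1 to truncated returns, and Corollary 1 to discriminators that see undiscounted stationary distributions.

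At $h=H$, Theorem 1 recovers the linear dependence of [1]. At $h=1$, it gives $H^{3/2}\sqrt\epsilon$ and $H^2\epsilon$. These are the orders for behavioral cloning with per-step KL error and per-step TV error, respectively (cf. [19] and [18]). The whole interpolation is tight, even with perfect planning.

**Proposition 1.** *Let $h\le H$ and $0<\epsilon\le\tau/2$. For each of JS and TV, there are an MDP, an expert, a policy $\pi$ and a reward $u$ such that $\pi$ is exactly optimal for $u$, $\epsilon_D\le\epsilon$, and*

$$V_E-V_\pi=R_{\max}H\sqrt{\frac{H\epsilon}{8h}}\quad\text{(JS)},\qquad V_E-V_\pi=R_{\max}\frac{H^2\epsilon}{4h}\quad\text{(TV)}.$$

In the construction of Appendix A.3, the discriminator is wrong only during the first $\lceil h\rceil$ steps. These steps carry a fraction $O(h/H)$ of its data, but more than half of the planner's weight.

We next consider training. Starting from the uniform policy, natural policy gradient updates

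$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\eta Q_k(s,a)), \tag{3}$$

where $Q_k$ is the $\beta$-discounted action value of $\pi_k$ for the current reward $u_k$. Write $\rho_k=\rho_{\pi_k}$.

**Theorem 2.** *Let $h\le H$ and $|\mathcal A|\ge2$.*

*(a) Suppose $|u_k|\le1$, and $u_k$ has error $\epsilon_{D,k}$ for $D_f$. With $\eta=h^{-1}\sqrt{2\log|\mathcal A|/N}$,*

$$\frac1N\sum_{k<N}D_f(\rho_E,\rho_k)\le H\sqrt{\frac{2\log|\mathcal A|}N}+\frac Hh\cdot\frac1N\sum_{k<N}\epsilon_{D,k}.$$

*(b) Suppose $u_k=g(1-2D_k^*)$, where $g$ is continuous and nondecreasing, and $cz^2\le zg(z)\le z^2$ on $[-1,1]$ for some $c>0$. With $\eta=c/(104hH)$,*

$$\sum_{k=0}^\infty\|\rho_E-\rho_k\|_1^2\le\frac{1664\,H^2\log|\mathcal A|}{c^2}.$$

*In particular, $\rho_k\to\rho_E$.*

Appendix A.4 contains the proof. The three standard rewards satisfy (b) with $c=1/5$ once they are shifted to vanish at $D^*=1/2$, clipped to $[-1,1]$ and divided by $3$. Neither optimization term depends on $h$. At $h=1$ we have $Q_k=u_k$, so the update computes no return and no value function.

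The condition $h\le H$ cannot be dropped, because planning too far ahead is unsafe.

**Proposition 2.** *Let $\varphi$ define a ratio reward, with left and right derivatives $s_-,s_+\in(0,\infty)$ at $1$. Fix $\tau>1$. Suppose that $\tau>2$, or that $s_+/s_-$ exceeds a constant depending on $\tau$. Then for all large $H$ and $h=\tau H$, some MDP has an equilibrium with $\rho_\pi\ne\rho_E$.*

The proof is in Appendix A.5. Thus $\tau\le1$ is exactly the range of horizon ratios in which all ratio rewards are safe.

### 4.2 Imitating Policies with Neural Network Distances

A neural network distance can increase under a Markov kernel. The compatible coefficient limits this increase.

**Theorem 3.** *If $\kappa|1-\tau|<1$, then for every $\pi$ and $u\in\mathcal D$,*

$$d_{\mathcal D}(\rho_E,\rho_\pi)\le\frac{\epsilon_D+\epsilon_P}{1-\kappa|1-\tau|},\qquad |V_E-V_\pi|\le H\|r\|_{\mathcal D}\,\frac{\epsilon_D+\epsilon_P}{1-\kappa|1-\tau|}.$$

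Outside this window, training can fail from every starting point other than the expert.

**Definition 1.** An instance is a *trap of size $c$* for $\mathcal D$ if the following hold.

1. Only the initial state $s_0$ offers a choice, between $a_1$ and $a_2$, and the expert takes $a_2$.
2. The policy $\pi^{(1)}$ that takes $a_1$ satisfies $d_{\mathcal D}(\rho_E,\rho_{\pi^{(1)}})\ge c$.
3. For every optimal discriminator against $\pi^{(1)}$, the unique $\beta$-optimal policy is $\pi^{(1)}$.

**Lemma 2.** *In a trap, update (3) with optimal discriminators and any fixed $\eta>0$ converges to $\pi^{(1)}$ from every initial policy other than $\pi_E$. Some reward $r\in\mathcal D$ has $V_E-V_{\pi^{(1)}}\ge cH$.*

**Theorem 4.**

*(a) Fix $\kappa\ge1$ and $\tau>0$ with $\kappa|1-\tau|>1$. There are $c>0$ and a Wasserstein class with coefficient $\kappa$ that has a five-state trap of size $c$ for all large $H$ and $h=\tau H$.*

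*(b) Let $\mathcal D$ be any class on $\mathcal S\times\{a_1,a_2\}$. Suppose that $d_{\mathcal D}$, restricted to distributions on $\mathcal S\times\{a_1\}$, is not a constant multiple of TV. There are $c,C>0$ such that, whenever $h\ge C$ and $H\ge Ch$, some MDP on $\mathcal S$ is a trap of size $c$ for $\mathcal D$.*

Appendix B proves these three results. Part (b) covers every Wasserstein distance whose ground metric takes two different positive values on $\mathcal S\times\{a_1\}$. When $|\mathcal S|\ge3$, it also covers every kernel or Euclidean feature-matching distance that is nonzero there, since TV violates the parallelogram law.

In a trap the discriminator does see the mismatch, and the true reward lies in its class. The failure comes entirely from the planner's horizon. This adds a consideration to the trade-off in [1] between rich and simple discriminator classes. For $\gamma=0.999$ and $\beta=0.99$, Theorem 3 requires $\kappa<10/9$.

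## 5 Bounds on Imitating Environments

Following [1], fix a data-collecting policy $\pi_D$ and regard a transition model $M$ as an agent. The discriminator compares $\mu^M(s,a,s')=\rho^M_{\pi_D}(s,a)M(s'|s,a)$ with $\mu^{M^*}$. The model is trained on the reward $u(s,a,s')$ with discount $\beta$.

**Corollary 2.** *Let $h\le H$, and suppose $M$ has $\epsilon_D+\epsilon_P\le\epsilon$ for JS. Every policy $\pi$ with $\max_sD_{\rm KL}(\pi(\cdot|s),\pi_D(\cdot|s))\le\epsilon_\pi$ satisfies*

$$|V^M_\pi-V^{M^*}_\pi|\le2R_{\max}H\sqrt{\frac{H\epsilon}h}+2\sqrt2R_{\max}H^2\sqrt{\epsilon_\pi}.$$

*Moreover, take the rewards of Theorem 2(b) and $\eta=c/(104H)$. Starting from the uniform model, the update*

$$M_{k+1}(s'|s,a)\propto M_k(s'|s,a)\,e^{\eta u_k(s,a,s')}$$

*satisfies $\sum_k\|\mu^{M_k}-\mu^{M^*}\|_1^2\le1664H^2\log|\mathcal S|/c^2$.*

The proof is in Appendix C. The distribution matching assumed in Theorem 3 of [1] can thus be achieved by reweighting single transitions. Model rollouts are needed only to train the discriminator.

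## 6 Conclusion

An $f$-divergence lets adversarial imitation use any planning horizon up to that of the discriminator, at a tight cost of $H/h$ in sensitivity to training error. General neural network distances require the two horizons to agree within a relative error of $1/\kappa$.

Our convergence results assume tabular policies and exact action values. In Theorem 1, the discriminator error includes approximation error. We have not analyzed uniform sampling from episodes of fixed length. We also leave open whether JS is safe for $H<h\le2H$.

## A Analysis of Imitating Policies with $f$-divergences

### A.1 Proof of Lemma 1

Let $\mu_0(s,a)=d_0(s)\pi(a|s)$, and define

$$K=(1-\beta)T(I-\beta T)^{-1},\qquad \nu=(1-\beta)\mu_0(I-\beta T)^{-1}.$$

The geometric series shows that $K$ is a Markov kernel and $\nu$ is a distribution. Since $1-\tau=(\gamma-\beta)/(1-\beta)$,

$$(I-\gamma T)(I-\beta T)^{-1}=I-(1-\tau)K.$$

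For any policy $\pi'$, the flow equation gives $d_{\pi'}(s)\pi(a|s)=[(1-\gamma)\mu_0+\gamma\rho_{\pi'}T](s,a)$. Hence

$$\langle\rho_{\pi'},A\rangle=\langle\rho_{\pi'}(I-\gamma T)-(1-\gamma)\mu_0,\,Q\rangle=\langle\rho_{\pi'}-(1-\tau)\rho_{\pi'}K-\tau\nu,\,u\rangle .$$

For $\pi'=\pi$, the left side vanishes for every $u$, which gives the first identity. Taking $\pi'=\pi_E$ gives the second. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Since $0<\tau\le1$, Lemma 1, joint convexity and data processing give

$$D_f(\sigma,\rho_\pi)\le(1-\tau)D_f(\rho_EK,\rho_\pi K)+\tau D_f(\nu,\nu)\le(1-\tau)D_f(\rho_E,\rho_\pi).$$

By (2) and the definition of $\epsilon_D$,

$$\begin{aligned}\langle\sigma,u\rangle-\langle\rho_\pi,f^*(u)\rangle&\le(1-\tau)D_f(\rho_E,\rho_\pi),\\ \langle\rho_E,u\rangle-\langle\rho_\pi,f^*(u)\rangle&=D_f(\rho_E,\rho_\pi)-\epsilon_D.\end{aligned}$$

Subtracting yields $\epsilon_P\ge\tau D_f(\rho_E,\rho_\pi)-\epsilon_D$. The value bounds follow from (1). For JS we also use $2D_{\rm JS}\ge\|\rho_E-\rho_\pi\|_1^2/4$, a consequence of Pinsker's inequality. This proves Theorem 1.

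For Corollary 1, shift $\varphi$ so that $\varphi(1)=0$, which changes no advantage. Put $f(v)=\int_1^v\varphi$. Then $u\le f'(\infty)$, the divergence is finite because $u$ is finite, and $\epsilon_D=0$. At an equilibrium $\epsilon_P\le0$, so $D_f(\rho_E,\rho_\pi)=0$. Since $f>0$ away from $1$ and $f'(\infty)>0$, we get $\rho_\pi=\rho_E$. ∎

**Truncated returns.** Suppose $Q=\sum_tc_tT^tu$, where $c_0=1$ and $0\le c_t\le\gamma c_{t-1}$, and put $h=\sum_tc_t$. Then

$$(I-\gamma T)\sum_tc_tT^t=I-\sum_{t\ge1}(\gamma c_{t-1}-c_t)T^t.$$

The coefficients in the last sum are nonnegative and add up to $1-\tau$. So Lemma 1 holds with $\nu=h^{-1}\mu_0\sum_tc_tT^t$, and Theorem 1 follows unchanged.

**Undiscounted discriminators.** Let $\gamma=1$ and $0<\beta<1$, and let $\rho_E,\rho_\pi$ be stationary distributions. Suppose $T$ has a single recurrent class. The computation in A.1 gives $\epsilon_P=\langle\rho_E-\rho_EK,u\rangle$. Every row of $K$ is positive on the support of $\rho_\pi$. Hence $K=(1-\alpha)K'+\alpha\mathbf 1\rho_\pi$ for some $\alpha\in(0,1)$ and some Markov kernel $K'$. The proof of Corollary 1 then applies with $(\alpha,K',\rho_\pi)$ in place of $(\tau,K,\nu)$.

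### A.3 Tightness of Theorem 1 (Proposition 1)

We lengthen the two-branch MDP of [1]. Let $n=\lceil h\rceil$. From the initial state $s_0$, each of two actions $a_\pm$ starts its own deterministic path, which reaches an absorbing state at time $n$. No other state offers a choice. Call the pairs visited before time $n$ *early*. Their discounted weights satisfy

$$w_\gamma=1-\gamma^n\le n/H\le2\tau,\qquad w_\beta=1-\beta^n>1/2.$$

The true reward is $\pm R_{\max}$ on branch $\pm$. The learner is uniform, and the expert takes $a_\pm$ with probability $(1\pm q)/2$, where $q\le1/4$. Thus $V_E-V_\pi=R_{\max}Hq$, and $v=\rho_E/\rho_\pi=1\pm q$ on branch $\pm$.

On branch $\pm$, set $u=f'(1\pm q)$ at the absorbing state and

$$u=-\frac{1-w_\beta}{w_\beta}f'(1\pm q)$$

at the early pairs. Then $Q(s_0,a_+)=Q(s_0,a_-)=0$, so the learner is optimal.

Only early pairs contribute to $\epsilon_D$. Per unit of $\rho_\pi$-mass, each contributes

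$$f(v)-(v-1)u+\bigl(f^*(u)-u\bigr).$$

For TV this is at most $2q$, so $\epsilon_D\le4\tau q$. Take $q=\epsilon/(4\tau)$.

For JS we have $|u|\le|f'(v)|\le q$, and convexity gives $f(v)\le(v-1)f'(v)\le q^2$. For $|u|\le1/4$,

$$f^*(u)-u=-\log\bigl(1-(e^u-1)^2\bigr)\le2u^2.$$

The contribution is therefore at most $4q^2$, and $\epsilon_D\le8\tau q^2$. Take $q=\sqrt{\epsilon/(8\tau)}$. ∎

### A.4 Proof of Theorem 2

The potential is the behavioral cloning loss

$$L_k=\mathbb E_{s\sim d_E}D_{\rm KL}(\pi_E(\cdot|s),\pi_k(\cdot|s)).$$

It is nonnegative, and $L_0\le\log|\mathcal A|$. Update (3) gives

$$L_k-L_{k+1}=\eta\,\epsilon_{P,k}-\mathbb E_{s\sim d_E}\log\mathbb E_{a\sim\pi_k(\cdot|s)}e^{\eta A_k(s,a)}. \tag{4}$$

**(a)** Since $|Q_k|\le h$, Hoeffding's lemma bounds the last expectation by $\eta^2h^2/2$. Summing (4),

$$\frac1N\sum_{k<N}\epsilon_{P,k}\le\frac{\log|\mathcal A|}{\eta N}+\frac{\eta h^2}2=h\sqrt{\frac{2\log|\mathcal A|}N}.$$

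Theorem 1 completes the proof.

**(b)** Fix $k$, and write $\rho=\rho_k$ and

$$\Gamma=\sum_{s,a}\frac{(\rho_E-\rho)^2}{\rho_E+\rho},$$

where $0/0=0$. We have $1-2D_k^*=(\rho_E-\rho)/(\rho_E+\rho)$ wherever the denominator is positive.

*The first term of (4).* The reward $u_k$ has zero discriminator error for $f(v)=\int_1^vg\bigl(\frac{t-1}{t+1}\bigr)dt$. This function satisfies

$$f(v)\ge\frac{c(v-1)^2}{2\max\{2,v+1\}}\ge\frac{c(v-1)^2}{4(v+1)}.$$

Theorem 1 therefore gives $\epsilon_{P,k}\ge c\tau\Gamma/4$.

*The second term of (4).* Let $y(s)=\mathbb E_{a\sim\pi_k(\cdot|s)}Q_k(s,a)^2\le h^2$. We have $\eta|A_k|\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Hence the second term is at most $\eta^2\mathbb E_{d_E}y$. The pointwise inequality $\rho_E\le3\rho+(\rho_E-\rho)^2/(\rho_E+\rho)$ gives

$$\mathbb E_{d_E}y\le3\|Q_k\|^2_{L^2(\rho)}+h^2\Gamma.$$

The flow equation implies $\gamma\rho T\le\rho$. By Jensen's inequality, $\beta T$ has norm at most $\beta/\sqrt\gamma\le\sqrt\beta$ on $L^2(\rho)$. Also $\|u_k\|^2_{L^2(\rho)}\le\Gamma$, so

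$$\|Q_k\|_{L^2(\rho)}\le\frac{\sqrt\Gamma}{1-\sqrt\beta}\le2h\sqrt\Gamma.$$

Thus $\mathbb E_{d_E}y\le13h^2\Gamma$.

Combining the two estimates,

$$L_k-L_{k+1}\ge\Bigl(\frac{\eta c\tau}4-13\eta^2h^2\Bigr)\Gamma=\frac{c^2\,\Gamma}{832H^2}.$$

Cauchy–Schwarz gives $\|\rho_E-\rho\|_1^2\le2\Gamma$. Summing over $k$ proves the claim. ∎

### A.5 Proof of Proposition 2

Normalize $\varphi(1)=0$. For $G\in(0,1)$, put $B=G^{1/\tau}>G$, $p=(B+G)/2$ and $n=\lceil H\log(1/G)\rceil$. As $H\to\infty$, we have $\gamma^n\to G$ and $\beta^n\to B$.

The MDP has one decision state $s_0$ and two absorbing states $x_1,x_2$. It starts at $s_0$ with probability $1/H$ and at $x_2$ otherwise. Action $a_1$ passes through a path of $n$ states and then enters $x_1$. Action $a_2$ moves at once to $x_1$ with probability $p$, and to $x_2$ otherwise.

Let the learner and the expert take $a_1$ with probabilities $\theta$ and $\theta_E$. The ratio $\rho_E/\rho_\pi$ is $\theta_E/\theta$ at $(s_0,a_1)$ and along the path. At $x_1$ it is

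$$v_1=\frac{p-\theta_E(p-\gamma^n)}{p-\theta(p-\gamma^n)},$$

and at $x_2$ it is $v_2=1+O(1/H)$. The quantity $\Lambda(\theta)=(1-\beta)\bigl(Q(s_0,a_1)-Q(s_0,a_2)\bigr)$ equals

$$(1-\beta^{n+1})\varphi\Bigl(\frac{\theta_E}\theta\Bigr)+\beta(\beta^n-p)\varphi(v_1)-\beta(1-p)\varphi(v_2)-(1-\beta)\varphi\Bigl(\frac{1-\theta_E}{1-\theta}\Bigr).$$

For fixed $\theta,\theta_E\in(0,1)$, it converges as $H\to\infty$ to

$$\Lambda_\infty(\theta)=(1-B)\varphi\Bigl(\frac{\theta_E}\theta\Bigr)+(B-p)\varphi\Bigl(\frac{p-\theta_E(p-G)}{p-\theta(p-G)}\Bigr).$$

We have $\Lambda_\infty(\theta_E)=0$. As $\theta_E\uparrow1$, the right derivative of $\Lambda_\infty$ at $\theta_E$ tends to

$$-s_-(1-B)+s_+\frac{(B-G)^2}{4G}.$$

For $G=1/2$, this is positive once $s_+/s_-$ is large enough. If $\tau>2$, it is positive for small $G$, because $(B-G)^2/G\to\infty$. In either case we can fix $\theta_E<\theta_1<1$ such that $\Lambda(\theta_1)>0$ for all large $H$.

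If $\Lambda$ has a zero in $(\theta_1,1)$, that zero is an equilibrium. Otherwise $\Lambda>0$ on this interval. Its first three terms stay bounded as $\theta\uparrow1$, so $\varphi(\infty)<\infty$ and $\Lambda(1)\ge0$. Then $\theta=1$ is an equilibrium. In both cases $\theta\ne\theta_E$, so $\rho_\pi\ne\rho_E$. ∎

## B Analysis of Imitating Policies with Neural Network Distances

### B.1 Proof of Theorem 3

Let $\Delta=\rho_E-\rho_\pi$ and $d=d_{\mathcal D}(\rho_E,\rho_\pi)$. Since $\mathcal D$ is symmetric and $\Delta$ sums to zero, $|\langle\Delta,w\rangle|\le\|w\|_{\mathcal D}\,d$ for every $w$. We have $\|Ku\|_\infty\le1$, so Lemma 1 gives

$$\epsilon_P=\langle\Delta,u\rangle-(1-\tau)\langle\Delta,Ku\rangle\ge d-\epsilon_D-|1-\tau|\,\kappa d.$$

This is the first bound. The second follows from $V_E-V_\pi=H\langle\Delta,r\rangle$. ∎

### B.2 Proof of Lemma 2

Every state-action distribution is a convex combination of those of deterministic policies. Hence, for $\pi\ne\pi_E$, the vector $\rho_E-\rho_\pi$ is a positive multiple of $\rho_E-\rho_{\pi^{(1)}}$. All these policies therefore have the same compact set $U$ of optimal discriminators.

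For $u\in U$, let $W_i$ be the $\beta$-discounted value at $s_0$ of always taking $a_i$. By Definition 1 and compactness, $W_1-W_2\ge m>0$ throughout $U$.

Let $W\in[W_2,W_1]$ be the corresponding value of $\pi$. Let $p_i\le\beta$ be the discounted probability of a first return to $s_0$ after taking $a_i$. Then $Q(s_0,a_i)-W=(1-p_i)(W_i-W)$, and so

$$Q(s_0,a_1)-Q(s_0,a_2)\ge(1-\beta)m.$$

Each update raises the log-odds of $a_1$ by at least $\eta(1-\beta)m$, which proves convergence. Any $r\in U$ gives the stated value gap. ∎

### B.3 Proof of Theorem 4(a)

The states are $s_0$, two waiting states $y_1,y_2$ and two absorbing states $x_1,x_2$. Action $a_i$ moves to $y_i$ with probability $p$, and to $x_{3-i}$ otherwise. State $y_i$ moves to $x_i$ with probability $\ell=\lambda/H$, and stays put otherwise.

Let $\mathcal D$ consist of the functions $|u|\le1$ with $|u(y_1)-u(y_2)|\le2/\kappa$. It defines the Wasserstein distance for the metric that equals $2/\kappa$ between $y_1$ and $y_2$, and $2$ between all other distinct points. Its coefficient is $\kappa$. Indeed, $w/\kappa\in\mathcal D$ whenever $|w|\le1$, and a function with $w(y_1)-w(y_2)=2$ needs coefficient at least $\kappa$.

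Put

$$w_\gamma=\frac{1-\gamma}{1-\gamma+\gamma\ell},\qquad w_\beta=\frac{1-\beta}{1-\beta+\beta\ell}.$$

The vector $\Delta=\rho_E-\rho_{\pi^{(1)}}$ satisfies

$$\Delta(y_2)=-\Delta(y_1)=\gamma pw_\gamma,\qquad \Delta(x_1)=-\Delta(x_2)=\gamma\bigl(1-p(2-w_\gamma)\bigr).$$

Suppose $\Delta(x_1)$ has sign $\xi\in\{\pm1\}$. Every optimal discriminator then has

$$u(s_0,a_2)=-u(s_0,a_1)=1,\qquad u(x_1)=-u(x_2)=\xi,\qquad u(y_2)-u(y_1)=2/\kappa.$$

Consequently,

$$\frac{1-\beta}2\bigl(Q(s_0,a_1)-Q(s_0,a_2)\bigr)=-(1-\beta)+\beta\Bigl[\xi\bigl(p(2-w_\beta)-1\bigr)-\frac{pw_\beta}\kappa\Bigr]. \tag{5}$$

As $H\to\infty$, the weights converge to $\bar w_\gamma=1/(1+\lambda)$ and $\bar w_\beta=1/(1+\lambda\tau)$. At $p_0=1/(2-\bar w_\gamma)$ and $\xi=\operatorname{sign}(\tau-1)$, the right side of (5) tends to

$$p_0\bar w_\beta\Bigl(\frac\lambda{1+\lambda}|\tau-1|-\frac1\kappa\Bigr).$$

Fix $\lambda$ large enough to make this positive. Next fix $p$ close to $p_0$, on the side where $1-p(2-\bar w_\gamma)$ has sign $\xi$, so that the limit stays positive. For all large $H$, the sign of $\Delta(x_1)$ is $\xi$ and (5) is positive. Finally, $d_{\mathcal D}(\rho_E,\rho_{\pi^{(1)}})\ge2\gamma pw_\gamma/\kappa$, which is bounded away from zero. ∎

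### B.4 Proof of Theorem 4(b)

Identify $\mathcal S\times\{a_1\}$ with $\mathcal S$. On the space $Z$ of zero-sum vectors on $\mathcal S$, define the seminorm $N(\delta)=\max_{u\in\mathcal D}\langle\delta,u\rangle$. The hypothesis forces $|\mathcal S|\ge3$.

Call $\delta\in Z$ *regular* if it has no zero coordinate and $N$ is differentiable at $\delta$. Almost every $\delta$ is regular. At a regular point, all maximizers agree on $\mathcal S$ up to an additive constant. Let $u_\delta$ be one of them.

**Step 1: some over-visited state does not receive the lowest reward.** We claim that some regular $\delta$ and states $s_0,s_1$ satisfy

$$\delta(s_0)<0,\qquad u_\delta(s_1)<u_\delta(s_0).$$

Suppose not. At every regular $\delta$, the function $u_\delta$ then equals its minimum on $\{\delta<0\}$. Applying this to $-\delta$ shows that it equals its maximum on $\{\delta>0\}$. Hence, up to a constant,

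$$u_\delta=\frac{N(\delta)}{\|\delta\|_1}\operatorname{sign}(\delta).$$

The locally Lipschitz function $N(\delta)/\|\delta\|_1$ therefore has zero gradient almost everywhere on the connected set $Z\setminus\{0\}$. So it is constant, which contradicts the hypothesis.

**Step 2: the MDP.** Scale $\delta$ so that its positive and negative parts $\delta_+,\delta_-$ are distributions. Fix $t$ with $0<2t<u_\delta(s_0)-u_\delta(s_1)$. Writing $e_x$ for a point mass, put

$$\mu_\pm=(1-t)e_{s_1}+t\delta_\pm,\qquad m=\mu_-(s_0)>0.$$

Note that $\mu_+(s_0)=0$.

The MDP starts at $s_0$. All other states are absorbing and offer only $a_1$. At $s_0$, action $a_2$ draws the next state from $\mu_+$. Action $a_1$ moves to each $s\ne s_0$ with probability $\frac{1-\gamma}{\gamma m}\mu_-(s)$, and stays otherwise. Its total exit probability is $\ell=\frac{(1-\gamma)(1-m)}{\gamma m}$, which is below $1$ for large $H$. The flow equations give

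$$\rho_{\pi^{(1)}}=\mu_-,\qquad\rho_E=(1-\gamma)e_{(s_0,a_2)}+\gamma\mu_+.$$

**Step 3: it is a trap.** Take any sequence of horizons with $h\to\infty$ and $H/h\to\infty$. Then $\rho_E-\rho_{\pi^{(1)}}\to t\delta$, so $d_{\mathcal D}(\rho_E,\rho_{\pi^{(1)}})\to tN(\delta)$. This limit is positive. Otherwise $\delta$ would minimize $N$, and $u_\delta$ would be constant.

Choose any optimal discriminators along the sequence, and pass to a convergent subsequence. The limit maximizes $\langle\delta,\cdot\rangle$, so it equals $u_\delta+c_0$ on $\mathcal S$ for some constant $c_0$.

Define $W_1,W_2$ as in B.2. Since $h\ell\to0$, we have $(1-\beta)W_1\to u_\delta(s_0)+c_0$. Since $h\to\infty$,

$$(1-\beta)W_2\to\langle\mu_+,u_\delta\rangle+c_0\le u_\delta(s_1)+2t+c_0<u_\delta(s_0)+c_0.$$

Thus no such sequence can consist of instances that fail to be traps of size $c=tN(\delta)/2$. This gives the required constant $C$. ∎

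## C Analysis of Imitating Environments

**Proof of Corollary 2.** Define a dual MDP whose states are the pairs $(s,a)$ and whose actions are the states $s'$. Action $s'$ leads to $(s',a')$ with $a'\sim\pi_D(\cdot|s')$. The initial distribution is $d_0(s)\pi_D(a|s)$. A model $M$ is a stationary policy of this MDP, its state-action distribution is $\mu^M$, and the expert is $M^*$.

Theorem 1 gives $D_{\rm JS}(\mu^M,\mu^{M^*})\le H\epsilon/(2h)$. Under the stated condition on $\pi$, Theorem 3 of [1] says that $D_{\rm JS}(\mu^M,\mu^{M^*})\le\epsilon_m$ implies

$$|V^M_\pi-V^{M^*}_\pi|\le2\sqrt2R_{\max}\bigl(H\sqrt{\epsilon_m}+H^2\sqrt{\epsilon_\pi}\bigr).$$

This proves the first claim. The second is Theorem 2(b) for the dual MDP, with $h=1$ and $|\mathcal S|$ actions. ∎
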